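# Exact EXIT Analysis near the Threshold for Two-Label Community Detection at Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many iterations belief propagation needs near a phase transition. The setting is any nondegenerate stochastic block model with two labels, bounded average degree and finite-alphabet side information, with the number of nodes sent to infinity first. Density evolution is then infinite dimensional. It is shown that at every threshold in the edge density, the extrinsic information transfer (EXIT) trajectory nevertheless collapses onto a parabola with opening rate $\alpha>0$ and curvature $\beta\ge0$. At distance $\varepsilon$ above the threshold, the number $T$ of iterations needed to cross the bottleneck lies between $c/\sqrt\varepsilon$ and $C/\varepsilon$. Moreover $\sqrt\varepsilon\,T\to\pi/\sqrt{\alpha\beta}$, the limit being infinite if $\beta=0$. For one hidden community of small relative size and large constant degree, with side information of bounded likelihood ratio, a threshold with $\beta>0$ is proved to exist. For two symmetric communities with bounded contrast and informative side information there is no threshold, and the convergence exponent near the Kesten–Stigum point is found with its exact constant.

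## I. Introduction

Community detection asks for the hidden labels of the nodes of a graph, often with the help of side information at each node. On a sparse stochastic block model, $t$ iterations of belief propagation compute the posterior of a label given its neighborhood of radius $t$. The number of iterations is therefore a property of the problem itself: no local algorithm reaches the same accuracy with a smaller radius.

Saad and Nosratinia [1] brought the EXIT chart of coding theory [2] to this problem. They considered two symmetric communities and one hidden community, with diverging degrees. Their charts suggest that the first model has no phase transition. In the second they show a bottleneck, whose curvature is proposed as an indicator of the number of iterations near the threshold.

With diverging degrees the messages are Gaussian and density evolution is a scalar recursion [3]–[7]. This is also the setting in which the one-community thresholds $1/e$ [3], [4] and, with side information, $1/(e\Lambda)$ [5] were found. For a scalar map, the inverse square root law for crossing a tangency is classical [8].

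At bounded degree the state is a probability distribution, and much less is known. Montanari [3] predicted a discontinuous transition for one community by the cavity method. For two symmetric communities and symmetric side information, Yu and Polyanskiy [9] proved uniqueness of the fixed point, completing [6], [10], [11]. Their contraction is not multiplicative and gives no rate. The near-critical fixed point without side information is studied in [12], and the benefit of depth on the two sides of the Kesten–Stigum point in [13].

This paper gives a rigorous EXIT analysis at bounded degree, under the mild assumptions of Section II.

- For every two-label model, stopping after $t$ iterations costs at most $C/t$ in edge density. Convergence is exponential at almost every density (Theorem 1).
- At every threshold the EXIT trajectory is asymptotically a parabola, which determines $\lim\sqrt\varepsilon\,T$ (Theorem 2).
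- For two symmetric communities with bounded contrast, the convergence exponent near the Kesten–Stigum point is $(1+o(1))\sqrt{(\lambda-1)^2+4\sigma}$. Here $\lambda$ is the signal-to-noise ratio and $\sigma>0$ measures the side information, which need not be symmetric. A bound on the distance to the Bayes posterior, with an exponent of the same order, holds at every $\lambda$ (Theorem 3).
- For one small community at large constant degree, with side information of bounded likelihood ratio, reaching a prescribed small error takes $(\Theta+o(1))(\lambda/\lambda_c-1)^{-1/2}$ iterations, with $\Theta$ close to $\pi\sqrt2$ (Theorem 4).

Positivity of the curvature is proved only in the last case. Theorem 2 does not assume it.

The main obstacle is that the usual center manifold theorem does not apply directly. The linearized recursion has a spectral gap in weak norms, but in those norms the convolution in density evolution loses derivatives. The way around this is an exact identity: the difference of any two trajectories is transported by a positive transfer operator of contracting Möbius maps. These operators are handled with the cone and perturbation methods of [14], [15]. Section IV also uses the linear estimators of [16], and the idea from [11] of contracting an information gap between ordered channels.

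## II. System Models

The labels $x_1,\dots,x_n\in\{0,1\}$ are independent, with probabilities $\rho_1=\rho\in(0,1)$ and $\rho_0=1-\rho$. Given the labels, nodes $i$ and $j$ are joined independently with probability $K_{x_ix_j}/n$, giving a graph $G$. Each node independently observes a symbol $y_i\sim W(\cdot|x_i)$ from a finite alphabet.

We take $K=\lambda K^\circ$, where $K^\circ$ is a fixed symmetric matrix with positive entries and nonzero determinant. The edge density $\lambda>0$ is the parameter that varies. For $x\in\{0,1\}$ and $z,p\in[0,1]$, put

$$\kappa_x(z)=K_{x1}z+K_{x0}(1-z),\qquad \kappa_p=p\kappa_1+(1-p)\kappa_0,\qquad d_x=\kappa_x(\rho).$$

Two assumptions exclude the cases in which there is nothing to iterate:

- some symbol has positive probability under both labels;
- either $W(\cdot|0)\ne W(\cdot|1)$ or $d_0\ne d_1$.

Belief propagation starts with all messages equal to $\rho$. A node with symbol $y$ and incoming messages $z_1,\dots,z_k$ sends $w_1/(w_0+w_1)$, where

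$$w_x=\rho_xW(y|x)e^{-d_x}\prod_{i=1}^k\kappa_x(z_i).\tag{1}$$

The recipient's own message is omitted, except in the final belief. This is the algorithm of [1], written with posterior probabilities.

As $n\to\infty$, a neighborhood of fixed radius converges in total variation to a Poisson tree, in which a node with label $x$ has $\mathrm{Poi}(K_{xx'}\rho_{x'})$ children with label $x'$. The belief $Z_t$ after $t$ iterations is the posterior of the root, given the first $t$ generations and the symbols at depth less than $t$.

Let $\mu_t$ be the law of $Z_t$. Given root label $x$, the incoming messages form a Poisson process of intensity $\kappa_x(z)\mu_t(dz)$. Hence $\mu_0$ is the point mass at $\rho$ and $\mu_{t+1}=\mathcal T\mu_t$, where

$$\langle\phi,\mathcal T\mu\rangle=\sum_{k\ge0}\frac1{k!}\int\sum_y\Phi(w)\,\mu(dz_1)\cdots\mu(dz_k),\qquad \Phi(w)=(w_0+w_1)\,\phi\Big(\frac{w_1}{w_0+w_1}\Big).\tag{2}$$

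The map $\mathcal T=\mathcal T_\lambda$ acts continuously on the laws on $[0,1]$ with mean $\rho$, in the weak topology. The EXIT variable is the mutual information $I(\mu)=H(\rho)-\langle H,\mu\rangle$, where $H$ is the binary entropy in nats. Write $I_t(\lambda)=I(\mu_t)$.

## III. General Two-Label Stochastic Block Model

A difference $\xi=\mu'-\mu$ of two laws annihilates affine functions. We may therefore define $[f,\xi]=\langle\phi,\xi\rangle$, where $\phi''=f$. Explicitly,

$$[f,\xi]=\int_0^1 f(z)G_\xi(z)\,dz,\qquad G_\xi(z)=\int(z'-z)_+\,\xi(dz').$$

Write $\mu'\succeq\mu$, or $\xi\succeq0$, if $G_\xi\ge0$. This is the degradation order. The norm $\|\xi\|=\sup\{[f,\xi]:\|f\|_{C^1}\le1\}$ metrizes weak convergence. With $\iota(z)=1/(z(1-z))$,

$$I(\mu')-I(\mu)=[\iota,\xi],\qquad\text{and}\qquad \|\xi\|=[1,\xi]\le\tfrac14[\iota,\xi]\quad\text{if }\xi\succeq0.\tag{3}$$

Let $D=\det K$ and $F_p=p\kappa_1/\kappa_p$. Define

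$$\mathcal L_\mu f(z)=D^2\int_{(0,1)}\frac{p^2(1-p)^2}{\kappa_p(z)^3}\,f(F_p(z))\,\mu(dp).\tag{4}$$

Note that $\mathcal L_\mu\iota=D^2\int p(1-p)(\kappa_0\kappa_1\kappa_p)^{-1}\mu(dp)$ is smooth on $[0,1]$.

**Lemma 1.** *Let $\xi=\mu'-\mu$, $\mu^u=\mu+u\xi$ and $\bar\mu=\int_0^1\mathcal T\mu^u\,du$. If $f=\phi''$ is continuous on $[0,1]$, or $f=\iota$, then*

$$[f,\mathcal T\mu'-\mathcal T\mu]=[\mathcal L_{\bar\mu}f,\ \xi],\tag{5}$$

$$\lambda\,\partial_\lambda\langle\phi,\mathcal T\mu\rangle=\iint\kappa_p(z)\big\{\phi(F_p(z))-\phi(p)-\phi'(p)(F_p(z)-p)\big\}\,\mu(dz)\,\mathcal T\mu(dp),\tag{6}$$

*where the integrand is zero for $p\in\{0,1\}$. If $\phi$ is smooth, then $\frac{d^2}{du^2}\langle\phi,\mathcal T\mu^u\rangle=[q_{\mathcal T\mu^u},\xi\otimes\xi]$, where the bracket acts in each variable and*

$$q_\mu(z,z')=\partial_z^2\partial_{z'}^2\int\Phi\big((1-p)\kappa_0(z)\kappa_0(z'),\ p\kappa_1(z)\kappa_1(z')\big)\,\mu(dp).\tag{7}$$

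*Proof.* The $k$th term of (2) and its derivatives are $O(C^k/k!)$, so (2) can be differentiated term by term. A derivative in $u$ singles out one child. Since $\Phi$ is homogeneous,

$$\frac d{du}\langle\phi,\mathcal T\mu^u\rangle=\iint\kappa_p(z)\phi(F_p(z))\,\mathcal T\mu^u(dp)\,\xi(dz).$$

The integrand has second $z$-derivative $\kappa_p(F_p')^2f(F_p)$, and $F_p'=Dp(1-p)/\kappa_p^2$. This gives (5). A second derivative in $u$ singles out two children and gives (7).

For (6), note that $\lambda\partial_\lambda w_x=(k-d_x)w_x$. The factor $k$ singles out one child, and $d_x=\int\kappa_x\,d\mu$. The resulting integrand is $\Phi(w')-\nabla\Phi(w)\cdot w'$, with $w=(1-p,p)$ and $w'_x=w_x\kappa_x(z)$. This equals the integrand of (6). ∎

By (5) and (6), $\mathcal T_\lambda\mu$ increases in both $\mu$ and $\lambda$. Thus $\mu_t$ increases to the smallest fixed point $\mu_\infty(\lambda)$. The function $I_\infty=\sup_tI_t$ is nondecreasing and left continuous.

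**Definition 1.** A *threshold* is a point of discontinuity of $\lambda\mapsto I_\infty(\lambda)$.

An isolated node with an ambiguous symbol gives every law $\mathcal T\mu$ an atom in $(0,1)$ that does not depend on $\mu$. So $\mathcal L_{\bar\mu}1>0$. The assumptions also give $\int(\kappa_1-\kappa_0)^2d\mu_1>0$. Since $F_p-p=p(1-p)(\kappa_1-\kappa_0)/\kappa_p$, (6) shows that for every compact interval $J\subset(0,\infty)$,

$$\partial_\lambda\langle\phi,\mathcal T_\lambda\mu\rangle\ge c_J\min\phi''\qquad\text{if }\lambda\in J,\ \ \mu\succeq\mu_1(\min J),\ \ \phi''\ge0,\tag{8}$$

with $c_J>0$.

The next lemma shows that near a fixed point only one direction survives.

**Lemma 2.** *Fix $\lambda$ and let $\mathcal L=\mathcal L_{\mu_\infty}$. There are $\omega>0$, a smooth function $g>0$ and a finite positive measure $\nu$ such that*

$$\mathcal Lg=\omega g,\qquad \nu\mathcal L=\omega\nu,\qquad \nu(g)=\nu(\iota)=1.$$

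*For every $\delta>0$ there are an integer $j$ and a neighborhood of $(\mu_\infty,\lambda)$ such that any operators $\mathcal L_1,\dots,\mathcal L_{j+1}$ of the form (4), with law and density in this neighborhood, satisfy*

$$\|\omega^{-j}\mathcal L_1\cdots\mathcal L_jf-\nu(f)g\|_{C^1}\le\delta\|f\|_{C^1},\tag{9}$$

$$\Big|\frac{\mathcal L_1\cdots\mathcal L_{j+1}\iota}{\mathcal L_1\cdots\mathcal L_{j+1}g}-1\Big|\le\delta.\tag{10}$$

*Proof.* Let $\ell=\log(\kappa_1/\kappa_0)$. Since $\ell'=D/(\kappa_0\kappa_1)\ne0$, this is a smooth coordinate on $[0,1]$. Write $\partial=d/d\ell$. The slope of $\ell$ with respect to $\log\frac z{1-z}$ has modulus

$$\frac{|D|z(1-z)}{\kappa_0\kappa_1}\le\tau:=\frac{|D|}{K_{00}K_{11}+K_{01}^2}<1.$$

The log odds of $F_p(z)$ equal $\ell(z)$ plus a constant. So every $F_p$ is a $\tau$-contraction in the coordinate $\ell$. Let $\mathcal C_R=\{f\in C^1:f>0,\ |\partial f|\le Rf\}$ and $R_0=3\max_{p,z}|\partial\log\kappa_p|$. For every $\mu$ that charges $(0,1)$,

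$$\mathcal L_\mu\,\mathcal C_R\subset\mathcal C_{\tau R+R_0},\qquad \mathcal L_\mu\iota\in\mathcal C_{R_0}.\tag{11}$$

*Eigenfunction.* The function $\kappa_p\cdot(\kappa_{p'}\circ F_p)$ is a nonnegative combination of $\kappa_0$ and $\kappa_1$. Hence $\mathcal L$ preserves the mixtures $\int\kappa_p^{-3}\,m(dp)$ with $m$ a positive measure. The mixtures with integral one form a compact convex set of smooth positive functions. Schauder's theorem gives $g$ in this set.

*Spectral gap.* Put $Pf=\mathcal L(gf)/(\omega g)$, so that $P1=1$. By (11), for large $R$ there is $R'<R$ with $P\mathcal C_R\subset\mathcal C_{R'}$. If $f\in\mathcal C_R$, then $Pf-(1-R'/R)\min Pf$ again lies in $\mathcal C_R$. Its maximum is at most $(1-c)\max f$, because functions in $\mathcal C_R$ have a bounded ratio of maximum to minimum.

Iterating, $P^if$ converges exponentially in $C^1$ to a constant. Adding a constant to $f$ extends this to all of $C^1$. The limit is a positive functional of $f$, which defines $\nu$. Also $\nu(\iota)=\nu(\mathcal L\iota)/\omega<\infty$, so $\nu$ and $g$ can be rescaled as stated.

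*Perturbation.* For a nearby operator $\mathcal L'$, put $P'f=\mathcal L'(gf)/(\omega g)$. Differentiating under the integral gives

$$\|\partial P'f\|_\infty\le\tau\|P'1\|_\infty\|\partial f\|_\infty+C\|f\|_\infty.\tag{12}$$

As the neighborhood shrinks, $\|P'1-1\|_{C^1}\to0$. Also $\|P'f-Pf\|_\infty=o(1)\|f\|_{C^1}$, because the integrand of (4) is uniformly Lipschitz in $p$.

Suppose that $\|f\|_{C^1}\le1$ and $P^if\to0$. For each fixed $i$, a product of $i$ perturbed operators maps $f$ to a function of supremum norm at most $C\tau_1^i+o(1)$, for some $\tau_1\in(\tau,1)$. By (12), the $C^1$ norm after $j$ steps is at most $Cj\tau_1^j+o(1)$. Choosing first $j$ and then the neighborhood proves (9).

Finally, $\mathcal L_{j+1}\iota$ and $\mathcal L_{j+1}g$ are close in $C^1$ to $\mathcal L\iota$ and $\mathcal Lg$, which both have $\nu$-integral $\omega$. Applying (9) to them, with a smaller $\delta$, gives (10). ∎

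### A. EXIT Analysis

Take $\phi''=g$ in Lemma 1 and write $[f,\nu]=\nu(f)$. Define

$$\alpha=\partial_\lambda\langle\phi,\mathcal T_\lambda\mu\rangle\big|_{\mu=\mu_\infty},\qquad \beta=\tfrac12[q_{\mu_\infty},\nu\otimes\nu].\tag{13}$$

By (8), $\alpha>0$. The kernel $q_\mu$ is continuous in $\mu$ as an element of $C^2$, and $|[q,\xi\otimes\xi']|\le C\|q\|_{C^2}\|\xi\|\|\xi'\|$. Lemma 1 therefore gives, as $\varepsilon\to0$ and $\|\xi\|\to0$,

$$[g,\mathcal T_{\lambda+\varepsilon}(\mu_\infty+\xi)-\mu_\infty]=\omega[g,\xi]+\alpha\varepsilon+\tfrac12[q_{\mu_\infty},\xi\otimes\xi]+o(|\varepsilon|+\|\xi\|^2).\tag{14}$$

**Theorem 1.** *Consider any model of Section II.*

1. *For every compact interval $J\subset(0,\infty)$ there is $C$ such that $I_t(\lambda)\ge I_\infty(\lambda')$ whenever $\lambda'<\lambda$ lie in $J$ and $t\ge C/(\lambda-\lambda')$.*
2. *For every $\lambda$, the ratio $(I_\infty-I_{t+1})/(I_\infty-I_t)$ converges to $\omega(\lambda)\in(0,1]$.*
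3. *If $\omega(\lambda)<1$, then $I_\infty-I_t\sim C\omega^t$ for some $C>0$, and $\lambda$ is not a threshold. This is the case for Lebesgue almost every $\lambda$.*

*Proof.* (1) Let $R=R_0/(1-\tau)$. Introduce a weaker order: $\mu\le\mu'$ if $[f,\mu'-\mu]\ge0$ for all $f\in\mathcal C_R$. By (5) and (11), $\mu\le\mu'$ implies both $\mathcal T\mu\le\mathcal T\mu'$ and $I(\mathcal T\mu)\le I(\mathcal T\mu')$.

Let $\mu_t=\mu_t(\lambda)$ with $t\ge1$, and let $f\in\mathcal C_R$ have minimum one. Then $f\le C\iota$, so (8) gives

$$[f,\mu_t-\mathcal T_{\lambda'}\mu_t]=[f,\mathcal T_\lambda\mu_t-\mathcal T_{\lambda'}\mu_t]-[f,\mu_{t+1}-\mu_t]\ge c_J(\lambda-\lambda')-C(I_{t+1}-I_t).$$

The increments of $I_t$ sum to at most $\log2$. Hence the right side is nonnegative for some $t\le C'/(\lambda-\lambda')$. For this $t$ we have $\mathcal T_{\lambda'}\mu_t\le\mu_t$. Induction from $\mu_0\le\mu_t$ gives $\mu_\infty(\lambda')\le\mu_t$. Therefore $I_\infty(\lambda')\le I(\mathcal T_{\lambda'}\mu_t)\le I_{t+1}(\lambda)$.

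(2) Let $\zeta_t=\mu_\infty-\mu_t\succeq0$. Since $\zeta_0\neq0$, (5) shows that $\zeta_t$ is never zero. By (3) and (14), $s_t=[g,\zeta_t]$ satisfies $s_{t+1}=\omega s_t+O(s_t^2)$. As $s_t\downarrow0$, this forces $\omega\le1$. By (5) and (10), $(I_\infty-I_t)/s_t\to1$.

(3) If $\omega<1$, the same recursion gives $s_t\sim C\omega^t$. Now iterate $\mathcal T_{\lambda+\varepsilon}$ from $\mu_\infty(\lambda)$, with $\varepsilon>0$. The iterates dominate both $\mu_\infty(\lambda)$ and $\mu_t(\lambda+\varepsilon)$. By (14), their coordinate $s=[g,\cdot-\mu_\infty(\lambda)]$ is mapped to at most $\frac{1+\omega}2s+2\alpha\varepsilon$ while it is small. It therefore stays $O(\varepsilon)$, and $I_\infty$ is right continuous at $\lambda$.

If $\omega=1$, apply (14) to $\xi=\mu_\infty(\lambda+\varepsilon)-\mu_\infty(\lambda)$. It gives $\|\xi\|\ge c\sqrt\varepsilon$, so by (3) the right derivative of $I_\infty$ is infinite. For a monotone function this happens only on a null set. ∎

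The main result describes the remaining case.

**Theorem 2.** *In any model of Section II, let $\omega(\lambda_c)=1$. This holds at every threshold. Put $I_c=I_\infty(\lambda_c)$ and define $\alpha>0$ and $\beta$ by (13) at $\lambda_c$. Then $\beta\ge0$, and the following hold.*

1. *For every $\delta>0$ there are $\eta,\varepsilon_0>0$ such that, for $|\varepsilon|\le\varepsilon_0$, every iterate $I_t=I_t(\lambda_c+\varepsilon)$ with $|I_t-I_c|\le\eta$ satisfies*
$$\big|I_{t+1}-I_t-\alpha\varepsilon-\beta(I_t-I_c)^2\big|\le\delta\big(|\varepsilon|+(I_t-I_c)^2\big).\tag{15}$$
2. *Let $T_\eta(\varepsilon)=\inf\{t:I_t(\lambda_c+\varepsilon)>I_c+\eta\}$. For every sufficiently small $\eta>0$,*
$$\lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,T_\eta(\varepsilon)=\frac\pi{\sqrt{\alpha\beta}}\in(0,\infty].\tag{16}$$
*If $\lambda_c$ is a threshold, then also $T_\eta(\varepsilon)=O(1/\varepsilon)$.*
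3. *If $\beta>0$, then $\lambda_c$ is a threshold, $I_c-I_t(\lambda_c)\sim1/(\beta t)$ as $t\to\infty$, and $I_c-I_\infty(\lambda_c-\varepsilon)\sim\sqrt{\alpha\varepsilon/\beta}$ as $\varepsilon\downarrow0$.*

*Proof.* Write $\mu_c=\mu_\infty(\lambda_c)$, $\lambda=\lambda_c+\varepsilon$, $\xi_i=\mu_i(\lambda)-\mu_c$ and $s_i=[g,\xi_i]$. Fix a small $\delta$ and take $j$ from Lemma 2. Constants without a subscript $\delta$ do not depend on it.

*Localization.* Choose $t_0$ so that $I_c-I_{t_0}(\lambda_c)$ is very small. Then choose $0<\eta<\frac12(I_c-I_{t_0+j+2}(\lambda_c))$. For small $\varepsilon$, the condition $|I_t-I_c|\le\eta$ forces $t>t_0+j+2$. By (3), $\|\mu_i-\mu_{t_0}\|\le(I_t-I_{t_0})/4$ for $t_0\le i\le t$. All these laws are therefore as close to $\mu_c$ as we wish.

*Reduction to one dimension.* We have

$$\xi_{i+1}=(\mathcal T_\lambda\mu_i-\mathcal T_\lambda\mu_c)+(\mathcal T_\lambda\mu_c-\mu_c).\tag{17}$$

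By (6), the last term is $O(\varepsilon)$, both in norm and when tested against $\iota$. Put $S_i=|s_i|+\sqrt{|\varepsilon|}$ and $E_i=\|\xi_i\|+\sqrt{|\varepsilon|}$. Apply (17) and (5) $j$ times, and then (9). For small $\varepsilon$,

$$\|\xi_{i+j}-s_i\nu\|\le\delta\|\xi_i\|+C_\delta|\varepsilon|\le\delta E_i.\tag{18}$$

We claim that $E_i\le C_0S_i$ for $t_0\le i\le t$, where $C_0=2+\|\nu\|+2/\min g$. Consider first $i<t_0+j$. At $\varepsilon=0$ the difference $-\xi_i\succeq0$ is nonzero, so $0<\|\xi_i\|\le|s_i|/\min g$. The claim follows for small $\varepsilon$ by continuity.

Suppose the claim holds at $i$. Testing (18) against $g$ gives $|s_{i+j}-s_i|\le C\delta S_i$. Thus $S_i\le2S_{i+j}$, and

$$\|\xi_{i+j}-s_{i+j}\nu\|\le C\delta S_{i+j}.\tag{19}$$

For small $\delta$ this proves the claim at $i+j$. Inserting (19) in (14) yields

$$s_{i+1}-s_i=\alpha\varepsilon+\beta s_i^2+O(\delta)S_i^2,\qquad t_0+j\le i\le t.\tag{20}$$

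*Return to mutual information.* Test (17) at $i=t-1$ against $\iota$. The function $\mathcal L_{\bar\mu}\iota$ is close in $C^1$ to $\mathcal L\iota$, whose $\nu$-integral is one. So (19) and (20) give $I_t-I_c=s_t+O(\delta)S_t$.

Next, $\mu_{t+1}-\mu_t$ arises from $\mu_{t-j}-\mu_{t-j-1}\succeq0$ by $j+1$ applications of (5). By (10), $I_{t+1}-I_t=(1+O(\delta))(s_{t+1}-s_t)$. Substituting both relations in (20), and renaming $\delta$, proves (15). At $\varepsilon=0$ the increments are nonnegative and $I_t<I_c$, so $\beta\ge0$.

*Counting iterations.* Suppose $\beta>0$ and $\varepsilon>0$. Define

$$\Psi(x)=\int_0^x\frac{dy}{\alpha\varepsilon+\beta y^2}=\frac1{\sqrt{\alpha\beta\varepsilon}}\arctan\Big(x\sqrt{\frac\beta{\alpha\varepsilon}}\Big).$$

Inside the window of (15), each iteration increases $\Psi(I_t-I_c)$ by $1+O(\delta+\eta+\varepsilon)$. After a number of steps that does not depend on $\varepsilon$, the trajectory is in the window and a fixed distance below $I_c$. From there to the top of the window, $\Psi$ increases by $\pi/\sqrt{\alpha\beta\varepsilon}+O_\delta(1)$.

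Let $\eta_0$ be the window for $\delta=\min(\alpha,\beta)/2$. Moving between any two fixed levels in $(I_c,I_c+\eta_0]$ takes a bounded number of steps. Letting $\delta$ and its window tend to zero proves (16) for all $\eta\le\eta_0$. It also shows that $\lambda_c$ is a threshold.

If $\beta=0$, the increments in the window are at most $(\alpha+\delta)\varepsilon+\delta(I_t-I_c)^2$. The same count gives $\liminf\sqrt\varepsilon\,T_\eta\ge c/\sqrt\delta$ for every small $\delta$, which proves (16).

At a threshold, take $\eta$ smaller than the jump. Theorem 1(1) with $\lambda'=\lambda_c+\varepsilon/2$ gives $T_\eta=O(1/\varepsilon)$.

Finally, let $\beta>0$. At $\varepsilon=0$, (15) says that $1/(I_c-I_t)$ has increments $\beta+o(1)$. For $\varepsilon<0$, let $t\to\infty$ in (15) and use the left continuity of $I_\infty$. ∎

## IV. Binary Symmetric Stochastic Block Model

Let $\rho=\frac12$, $K_{00}=K_{11}=a$ and $K_{01}=b$. Put

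$$d=\frac{a+b}2,\qquad\theta=\frac{a-b}{a+b},\qquad\lambda=d\theta^2.$$

For fixed contrast $\theta$, the matrix $K$ is proportional to $\lambda$. Assume $0<|\theta|\le\theta_0<1$ and put $c_0=1-\theta_0^2$. All constants in this section depend only on $\theta_0$.

Use the label $X=2x-1$ and the coordinate $m=2z-1$, with second derivatives now taken in $m$. Let $M_W=\mathbb E[X|y]$ and $\sigma=\mathbb EM_W^2$. The assumptions of Section II say that $0<\sigma<1$.

Write $V(m)=1-m^2$ and $u\oplus m=(u+m)/(1+um)$. For $N\sim\mu$, define

$$\mathbb E_u\psi=\mathbb E[(1+uN)\psi(u\oplus N)],\qquad \chi_\mu(u)=\mathbb E\frac{N^2}{1+uN}.$$

Thus $\mathbb E_u$ averages over the posterior mean when the prior mean is $u$. Since $\mathbb EN=0$, direct substitution gives

$$\mathbb E_uV=V(u)\big(1-V(u)\chi_\mu(u)\big),\tag{21}$$

$$\mathcal L_\mu f(m)=\lambda\,\mathbb E\Big[\frac{V(N)^2f(u\oplus N)}{(1+uN)^3}\Big]=\lambda\frac{\mathbb E_u[V^2f]}{V(u)^2},\qquad u=\theta m.\tag{22}$$

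**Lemma 3.** *Let $M\sim\mu$, let $\mathbb E_u$ refer to the law $\mathcal T\mu$, and put $S=\sigma/2+\lambda\chi_\mu(\theta u)$. For $|u|<1$,*

$$\mathbb E_uV\le\frac{V(u)}{1+V(u)S},\qquad \mathbb E_u[m^2V]\ge c\min(1,\lambda\mathbb EM^2)\,\mathbb E_uV.\tag{23}$$

*Proof.* Let $Y=\theta M$. Given $X$, the children's values $Y_i$ form a Poisson process whose intensity is $d(1+XY)$ times the law of $Y$. The statistic $M_W/2+\sum_iY_i/(1+uY_i)$ has conditional mean $SX$ plus a constant. Its conditional variance, averaged over $X$ with mean $u$, is at most $S$. The best affine estimator of $X$ from this statistic gives the first inequality.

For the second, let the children arrive at uniform times in $[0,1]$. Let $N_s$ be the posterior mean given the side information and the arrivals up to time $s$. The generator of this process is $\psi\mapsto d\,\mathbb E[(1+mY)\psi(m\oplus Y)-\psi(m)]$. Since $\mathbb EY=0$, Taylor's formula gives, for polynomial $\psi$,

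$$\frac d{ds}\mathbb E\psi(N_s)=d\,\mathbb E\big[Y^2V(N_s)^2J_\psi(N_s,Y)\big],\qquad J_\psi(m,y)=\int_0^1\frac{(1-w)\,\psi''(m\oplus wy)}{(1+wmy)^3}\,dw.\tag{24}$$

Here $Y$ is independent of $N_s$, and $J_\psi$ is smooth on $[-1,1]\times[-\theta_0,\theta_0]$.

For $\psi=m^2V$ we have $J_\psi(0,y)=V(y)\ge c_0$. Hence $J_\psi\ge c_0/2-Cm^2$, and so $V^2J_\psi\ge cV-C\psi$. As $\mathbb EV(N_s)$ decreases in $s$,

$$\frac d{ds}\mathbb E\psi(N_s)\ge\lambda\mathbb EM^2\,\big(c\,\mathbb EV(N_1)-C\,\mathbb E\psi(N_s)\big).$$

Integrating over $[0,1]$ proves the second inequality. ∎

### A. EXIT Analysis

**Theorem 3.** *Let $0<|\theta|\le\theta_0<1$, let $W$ be any channel with $0<\sigma<1$, and put $\gamma=\sqrt{(\lambda-1)^2+4\sigma}$.*

1. *As $\gamma\to0$, $\ 1-\omega=(1+o(1))\gamma$, uniformly in $\theta$ and $W$.*
2. *For every $\lambda$ we have $\omega<1$, so there is no threshold. The belief $\hat Z_t$ of node $i$ after $t$ iterations satisfies*
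$$\limsup_{n\to\infty}\mathbb E\big(\hat Z_t-\mathbb P(x_i=1\mid G,y_1,\dots,y_n)\big)^2\le\frac C\sigma\,e^{-c\min(1,\gamma)t}.\tag{25}$$

*Proof.* (1) Let $Q_t$ and $B_t$ be the second and fourth moments of $\mu_t$ in the coordinate $m$. Use (24) with prior mean zero, so that $\mathbb EN_s=0$. With $\psi=m^2$ it gives $\sigma\le Q_t\le Q_{t+1}\le CQ_t$ for $t\ge1$.

For $\psi=m^4$ we have $J_\psi(0,y)=y^2$. Hence $\mathbb EN_s^4\le\sigma+\lambda\theta_0^2B_t+CQ_t^2$. For small $\gamma$, the factor $\lambda\theta_0^2$ is bounded away from one. By induction, $B_t$ and $\mathbb EN_s^4$ are $O(\sigma+Q_t^2)$.

For $\psi=m^2$,

$$V^2J_\psi=\frac{V(m)^2}{1+my}=1-my-2m^2+O(m^4+m^2|y|).$$

Also $d\,\mathbb E|Y|^3\le\lambda\sqrt{Q_tB_t}$. Integrating (24) first gives $\mathbb EN_s^2=\sigma+s\lambda Q_t+O(Q_t^2)$. Substituting this back gives

$$Q_{t+1}=\sigma+\lambda Q_t-\lambda^2Q_t^2+O\big(\sqrt{Q_t}\,(\sigma+Q_t^2)\big).\tag{26}$$

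For small $\gamma$, (26) prevents $Q_t$ from crossing any fixed small level. So $Q=\lim_tQ_t$ tends to zero with $\gamma$. Solving (26) at the fixed point yields $2Q=\lambda-1+\gamma+o(\gamma)$.

Rescale $\nu$ to be a probability measure. At the fixed point, (22) gives

$$\mathcal L1=\lambda\big(1-2Q+O(\gamma^2+|m|Q)\big),\qquad \mathcal L(m^2)=\lambda\theta^2m^2+O(Q).$$

The first relation shows that $\omega=\nu(\mathcal L1)\to1$. The second then shows that $\nu(m^2)=O(Q)$. Returning to the first, $\omega=\lambda-2Q+o(\gamma)=1-\gamma+o(\gamma)$.

(2) Let $Z_t^*$ be the tree posterior when the labels at depth $t$ are also revealed. Its law $\mu_t^*$ obeys the same recursion, and $\mu_t^*\succeq\mu_\infty\succeq\mu_t$.

We first pass to the tree, as in [6], [10]. In the graph, reveal all labels at distance at least $t$ from $i$. With probability tending to one, the ball around $i$ is a tree with at most $\log n$ nodes, and each label occurs $n/2+O(n^{2/3})$ times. The absent edges then contribute a likelihood factor that is independent of the hidden labels, up to $1+o(1)$. The resulting posterior is $Z_t^*+o(1)$, evaluated on the ball. By Jensen's inequality, the left side of (25) is at most $\mathbb E(Z_t^*-Z_t)^2\le[1,\mu_t^*-\mu_t]$.

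By (5), it is enough to find $f\ge1$ that the operators $\mathcal L_{\bar\mu}$ contract. Exponential decay of this gap also gives $\omega<1$.

If $1-\lambda\ge\sqrt\sigma$, take $f=1/V$. By (21) and (22), $\mathcal L_{\bar\mu}f\le\lambda f$, and $1-\lambda\ge\gamma/\sqrt5$.

Otherwise, let $\lambda_*$ be the larger root of $(\lambda_*-\lambda)(\lambda_*-1)=c_0\sigma/2$. Then $\lambda_*>\max(1,\lambda)$, and $\gamma_*:=1-1/\lambda_*\ge c\min(1,\gamma)$. Define

$$A(u)=\sum_{k\ge0}\lambda_*^{-k}V(\theta^ku),\qquad e_t=\frac2\sigma\lambda_*^{1-t}.$$

We claim that $\chi_{\mu_t}(u)\ge1/(A(u)+e_t)$ for $t\ge1$. For $t=1$ this follows from $\chi_{\mu_1}\ge\sigma/2$. Assume it at time $t$. Since $A(\theta u)\ge c_0/\gamma_*$, we have $(\lambda_*-\lambda)/A(\theta u)\le\sigma/2$. So for any input $\mu\succeq\mu_t$, Lemma 3 holds with

$$S\ge\frac{\lambda_*}{A(\theta u)+e_t}.\tag{27}$$

By (21) and (23), $1/\chi_{\mu_{t+1}}(u)\le V(u)+1/S\le A(u)+e_{t+1}$, which proves the claim.

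Now take $f(m)=(1-c_0^2m^2)/V(m)$, a positive combination of $1$ and $\iota$, and let $u=\theta m$. For any input $\mu\succeq\mu_t$,

$$\frac{\lambda_*}{1+e_t\gamma_*/c_0}\cdot\frac{\mathbb E_uV}{V(u)^2}\ \overset{(a)}\le\ \frac{A(\theta u)}{A(u)V(u)}\ \overset{(b)}\le\ \frac{V(\theta^2m)}{V(\theta m)^2}\ \overset{(c)}\le\ f(m),$$

where

- $(a)$ follows from (23), (27) and $\lambda_*A(u)=\lambda_*V(u)+A(\theta u)$;
- $(b)$ uses $A(u)=A(0)(1-ku^2)$ with $0\le k\le1$;
- $(c)$ uses $V(m)V(\theta^2m)=V(\theta m)^2-(1-\theta^2)^2m^2$.

Once $e_t\le1$, the claim at $u=0$ gives $\mathbb EM^2\ge\gamma_*/2$. Since $V^2f=V-c_0^2m^2V$, (22) and the second part of (23) yield

$$\mathcal L_{\bar\mu}f\le\frac\lambda{\lambda_*}\Big(1+\frac{e_t\gamma_*}{c_0}\Big)\big(1-c\min(1,\lambda\gamma_*)\big)f.$$

This is at most $(1-c'\gamma_*)f$, with $0<c'<1$, as soon as $e_t$ is below a small constant. To see it, use the first factor if $\lambda<1/2$ and the last factor otherwise. The condition on $e_t$ holds after $2+\gamma_*^{-1}\log(C/\sigma)$ iterations. Until then $[f,\mu_t^*-\mu_t]\le\log2$. This proves (25). ∎

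Near the Kesten–Stigum point, the speed of convergence thus depends on the side information only through $\sigma$. A label that is observed with probability $p_1$ and then flipped with probability $p_2$ has $\sigma=p_1(1-2p_2)^2$. This gives the exact exchange rate between quantity and quality in that regime.

## V. One Community Stochastic Block Model

Let $K_{11}=a>b=K_{01}=K_{00}$. Put

$$r=\frac\rho{1-\rho},\qquad h=r\Big(\frac ab-1\Big),\qquad\lambda=\frac{\rho^2(a-b)^2}{(1-\rho)b}=(1-\rho)bh^2.$$

For fixed $\rho$ and $h$, the matrix $K$ is proportional to $\lambda$. Small $h$ corresponds to a large constant degree.

Assume $W(y|0)>0$ for all $y$. The side information may be uninformative. Write $\mathbb E_x$ for expectation given label $x$, and put $L_W=W(y|1)/W(y|0)$, $\Lambda=\mathbb E_0L_W^2$ and $\Lambda_3=\mathbb E_0L_W^3$.

Describe a message by its likelihood ratio $L=z/(r(1-z))$, and put $U=L/(1+rL)$. Then (1) becomes

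$$N=L_W\,e^{-\lambda/h}\prod_i(1+hU_i).\tag{28}$$

Under label $0$, the children form a Poisson process of intensity $\lambda h^{-2}(1+rL)\,\mathbb P_0(dL)$. Under label $1$ this intensity is multiplied by $1+hU$. Define

$$v(\mu)=\lambda\,\mathbb E_0\frac{L^2}{1+rL}=\frac\lambda{(1-\rho)r^2}\int z^2\,\mu(dz).$$

The exponential formula for Poisson processes gives

$$\mathbb E_0N^2=\Lambda e^{v(\mu)},\qquad\mathbb E_0N^3\le\Lambda_3\exp\big(3v(\mu)+\lambda h\,\mathbb E_0L^3\big).\tag{29}$$

Fix a target error $\delta\in(0,1/(4\Lambda))$. Put $v_*=12/\delta$ and $B=\Lambda_3e^{3v_*+1}$. Call a law without an atom at $1$ *tame* if $v(\mu)\le v_*$ and $\mathbb E_0L^3\le B$. Tame laws form a convex, weakly closed set.

In Lemmas 4 and 5, $o(1)$ refers to $(\rho,h)\to(0,0)$ with $W$ and $\delta$ fixed. We take $\lambda\le1$ and $hB\le\frac12$.

**Lemma 4.** *For small $\rho$ and $h$ there is a threshold $\lambda_c=(1+o(1))/(e\Lambda)$. The law $\mu_c=\mu_\infty(\lambda_c)$ is tame, and it satisfies $v(\mu_c)=1+o(1)$ and $\lambda_c\mathbb E_0L^2=1+o(1)$. For $\lambda>\lambda_c$, some iterate has $v(\mu_t)>v_*$.*

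*Proof.* If $\mu$ is tame, then (29) gives $\mathbb E_0N^3\le B$, and hence

$$\lambda\Lambda e^{v(\mu)}-rB\le v(\mathcal T\mu)\le\lambda\Lambda e^{v(\mu)}.\tag{30}$$

So the iterates are tame until $v$ first exceeds $v_*$. If $\lambda\le1/(e\Lambda)$, then $v(\mu_t)\le1$ for all $t$.

Let $\lambda_c\ge1/(e\Lambda)$ be the largest $\lambda\le1$ for which $v(\mu_t)\le v_*$ for all $t$. It exists because each $v(\mu_t)$ is continuous and increasing in $\lambda$. Then $\mu_c$ is tame, and (30) with $v=v(\mu_c)$ gives

$$(e\Lambda\lambda_c-1)e^{v-1}+(e^{v-1}-v)\le rB.$$

Both terms on the left are nonnegative. This proves the stated asymptotics, and in particular $\lambda_c<1$. At $\lambda_c$, the value $v(\mu_\infty)$ jumps from $1+o(1)$ to at least $v_*$. By (3), $I_\infty$ jumps too. ∎

**Lemma 5.** *For small $\rho$ and $h$, the threshold of Lemma 4 has $\beta>0$ and $\alpha\beta\lambda_c=\frac12+o(1)$. Moreover, $\mu_c$ is the only tame fixed point at $\lambda_c$.*

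*Proof.* By Theorem 1, $\omega(\lambda_c)=1$. Change variables by writing $\langle\phi,\mu\rangle=\mathbb E_0\psi(L)$, with $\psi(l)=(1-\rho)(1+rl)\phi(z)$. Then $\psi''=(1-\rho)r^2(1+rl)^{-3}\phi''$. Represent test functions by $f=\psi''$, and transform $\nu$ and $G_\xi$ so that all brackets are unchanged.

With $u=l/(1+rl)$, $u'=l'/(1+rl')$ and $N$ the likelihood ratio of $\mu$, formulas (4) and (7) become

$$\mathcal L_\mu f(l)=\frac{\lambda\,\mathbb E_0\big[N^2f(N(1+hu))\big]}{(1+rl)^3},\qquad q_\mu(l,l')=\frac{\lambda^2\,\mathbb E_0\big[N^2k\big(N(1+hu)(1+hu')\big)\big]}{(1+rl)^3(1+rl')^3},$$

where $k(x)=(x^2g(x))''$.

Replacing $(g,\nu)$ by $(cg,\nu/c)$ changes neither $\alpha\beta$ nor the sign of $\beta$. So normalize $g(0)=1$ and $\nu(g)=1$. By its construction in Lemma 2, $g$ is an average of functions $(1+yl)^{-3}$ with $r\le y\le r+h$. Therefore $g(x)=1+O((r+h)x)$ and $k(x)=2+O((r+h)x)$. Whenever $\mathbb E_0N^3\le B$, it follows that

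$$q_\mu(l,l')=2\lambda^2\mathbb E_0N^2+O\big((r+h)(1+l)(1+l')\big).\tag{31}$$

Let $\Gamma$ be a positive measure, finite in the original coordinate, that is invariant under some $\mathcal L_{\mu'}$ whose law $\mu'$ has third moment at most $B$. Since $u\le1/r$, the images of the functions $1$ and $l$ under $\mathcal L_{\mu'}$ are bounded by multiples of $(1+rl)^{-3}$. Hence $\Gamma(1)$ and $\Gamma(l)$ are finite. Invariance gives $\Gamma(l)\le B(\Gamma(1)+h\Gamma(l))$, so $\Gamma(l)\le2B\,\Gamma(1)$. By (31),

$$[q_\mu,\Gamma\otimes\Gamma]=\big(2\lambda^2\mathbb E_0N^2+o(1)\big)\Gamma(1)^2.\tag{32}$$

Take $\Gamma=\nu$. Then $\nu(1)=1+o(1)$, and Lemma 4 gives $\beta=\lambda_c+o(1)>0$. Next, differentiate $\mathbb E_0\psi(N)$ in $\lambda$ using (28). With $L$ and $N$ independent samples from $\mu_c$,

$$\alpha=\mathbb E_0\Big[\frac{L^2N^2}{1+rL}\int_0^1(1-w)\,g\big(N(1+whU)\big)\,dw\Big]=\frac1{2\lambda_c^2}+o(1),$$

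where the error is controlled by the third moments. Hence $\alpha\beta\lambda_c\to\frac12$.

Finally, suppose that $\mu_c+\xi$ is another tame fixed point. Then $\xi\succeq0$, and by (5) the measure $G_\xi$ is invariant under $\mathcal L_{\bar\mu}$. Consider

$$w\longmapsto[g,\ \mathcal T(\mu_c+w\xi)-\mu_c-w\xi],\qquad 0\le w\le1.$$

This function vanishes at both ends, and its derivative at $0$ vanishes because $\omega=1$. But it is strictly convex by Lemma 1, (32) and $\mathbb E_0N^2\ge1$. This is a contradiction. ∎

### A. EXIT Analysis

Let $p_e(\mu)=\mathbb E_0\min(1,L)$ be the smallest sum of the type I and type II error probabilities. Let $T(\lambda)$ be the least $t$ with $p_e(\mu_t)\le\delta$. It is also the least radius at which any local rule attains this error on the limiting tree.

**Theorem 4.** *Fix $W$ with $W(\cdot|0)>0$, and fix $\delta\in(0,1/(4\Lambda))$. For all sufficiently small $\rho$ and $h$ there are a threshold $\lambda_c$ and a constant $\Theta\in(0,\infty)$ with the following properties.*

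1. *If $\lambda\le\lambda_c$, then $p_e(\mu_t)\ge1/(4\Lambda)$ for every $t$.*
2. *If $\lambda>\lambda_c$, then $T(\lambda)$ is finite, and*
$$T(\lambda)\sim\frac\Theta{\sqrt{\lambda/\lambda_c-1}}\qquad\text{as }\lambda\downarrow\lambda_c.$$
3. *As $(\rho,h)\to(0,0)$ in any manner, $\lambda_c\to1/(e\Lambda)$ and $\Theta\to\pi\sqrt2$.*

*Proof.* Take $\lambda_c$ from Lemma 4 and put $\Theta=\pi/\sqrt{\alpha\beta\lambda_c}$. Part 3 follows from Lemmas 4 and 5.

For part 1, Jensen's inequality and (29) give

$$p_e(\mu_c)\ge\mathbb E_1\frac1{1+L}\ge\frac1{1+\Lambda e^{v(\mu_c)}}\ge\frac1{4\Lambda}.$$

Every iterate with $\lambda\le\lambda_c$ is a degraded version of $\mu_c$.

For part 2, put $\varepsilon=\lambda-\lambda_c$ and fix a small $\eta$. By Theorem 2, $T_\eta(\varepsilon)\sim\Theta/\sqrt{\lambda/\lambda_c-1}$. By the localization step in its proof, the last iterate before time $T_\eta$ is close to $\mu_c$. Since $p_e$ is continuous and $p_e(\mu_c)>\delta$, we get $T(\lambda)\ge T_\eta(\varepsilon)$ for small $\varepsilon$.

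The number of tame iterates after time $T_\eta$ stays bounded as $\varepsilon\downarrow0$. Otherwise there would be a sequence of tame iterates with $I_t\ge I_c+\eta$ and $I_{t+1}-I_t\to0$. By (3), a weak limit point would be a second tame fixed point at $\lambda_c$, contrary to Lemma 5.

Thus $v=v(\mu_t)$ first exceeds $v_*$ at a time $t\le T_\eta+O(1)$, and at that time $\mathbb E_0L^3\le B$ still holds. At the next iteration, consider the statistic $\sum_iU_i$. Its two conditional means differ by $v/h$. Its variances are $v/h^2$ under label $0$ and at most $(v+1)/h^2$ under label $1$. Chebyshev's inequality at the midpoint gives

$$p_e(\mu_{t+1})\le\frac{4(2v+1)}{v^2}\le\frac{12}{v_*}=\delta.$$

Hence $T(\lambda)=T_\eta(\varepsilon)+O(1)$. Finiteness for all $\lambda>\lambda_c$ follows by monotonicity. ∎

## VI. Conclusion

For two-label block models at bounded degree, the EXIT trajectory near any threshold is asymptotically a parabola, whose coefficients are given by (13). This makes the bottleneck picture of [1] rigorous without Gaussian messages, and it bounds the radius needed by every local algorithm. For one small community at large constant degree, the curvature is positive and the inverse square root law holds with an identified constant. For two symmetric communities with informative side information there is no threshold, and the slowdown near the Kesten–Stigum point is governed by $\sqrt{(\lambda-1)^2+4\sigma}$.

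Three questions are not settled here: whether the curvature is positive for generic models, what happens with more than two labels, and how wide the transition is at finite $n$.

## References

[1] H. Saad and A. Nosratinia, "EXIT analysis for community detection," arXiv:1901.09656, 2019.

[2] S. ten Brink, "Convergence behavior of iteratively decoded parallel concatenated codes," *IEEE Trans. Commun.*, vol. 49, 2001.

[3] A. Montanari, "Finding one community in a sparse graph," arXiv:1502.05680, 2015.

[4] B. Hajek, Y. Wu, and J. Xu, "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," arXiv:1510.02786, 2015.

[5] H. Saad and A. Nosratinia, "Recovering a single community with side information," arXiv:1809.01738, 2018.

[6] E. Mossel and J. Xu, "Local algorithms for block models with side information," arXiv:1508.02344, 2015.

[7] C. Stegehuis and L. Massoulié, "Efficient inference in stochastic block models with vertex labels," arXiv:1806.07562, 2018.

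[8] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, vol. 74, 1980.

[9] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," arXiv:2211.15242, 2022.

[10] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, vol. 26, 2016.

[11] E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy, "Stochastic block model entropy and broadcasting on trees with survey," arXiv:2101.12601, 2021.

[12] Y. Gu, H. Roozbehani, and Y. Polyanskiy, "Broadcasting on trees near criticality," in *Proc. IEEE ISIT*, 2020.

[13] A. R. Baranwal, "The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy," arXiv:2607.16676, 2026.

[14] C. Liverani, "Decay of correlations," *Ann. of Math.*, vol. 142, 1995.

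[15] G. Keller and C. Liverani, "Stability of the spectrum for transfer operators," *Ann. Scuola Norm. Sup. Pisa*, vol. 28, 1999.

[16] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.
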